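# Term Weighting Can Make the ξα-Estimator of a SVM Optimistic

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ξα-estimator of the error of a support vector machine (SVM) is pessimistic in expectation when the feature vectors are i.i.d. and the solutions are stable. Text classification violates the first assumption whenever word weights are computed from the training documents. This paper determines how much of the guarantee survives for linear SVMs on length-normalized vectors. For every smooth, positive, non-constant weighting of relative document frequency, including IDF, the expected estimate can be an arbitrarily small fraction of an error that stays bounded away from zero. This happens even when every word occurs in a constant fraction of the documents. With $n$ examples and $13\le N\le n$ words, the worst-case optimism is $O(\sqrt{N/n})$. For $\rho C\le1$, which covers the parameters originally proposed, it is also $\Omega(\sqrt{N/(n\ln(2n/N))})$. The lower bounds use tasks that depend on $n$, allow long documents, and assume that identical examples receive equal multipliers.

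## 1 Introduction

A performance estimate is most useful when one knows in which direction it errs. The ξα-estimator of [Joachims, 2000] comes with such a guarantee: it needs one training run and overestimates the error on average. The proof treats the representation of documents as fixed. The experiments in the same paper, however, keep the words found in at least three training documents, weight them by inverse document frequency (IDF), and normalize. Since these steps ignore the labels, they look harmless. This raises three questions:

- Can the guarantee be extended to a representation fitted on the training sample?
- If not, is it enough to avoid rare words, smooth the weights, or enlarge the safety factor $\rho$?
- How small must the vocabulary be for the problem to disappear?

In the worst case, the answer to the first two questions is no. With IDF and a fixed cutoff, documents of bounded length can produce an estimate near 0 and a true error near 1. The main construction then removes rare words altogether. For IDF, every word occurs in about half of the documents, so its weight is accurate to order $n^{-1/2}$. Nevertheless, for any fixed $\rho$ the estimate can miss almost all of a non-vanishing error. The same holds for every smooth, positive, non-constant weighting, and for exact leave-one-out testing on the weighted vectors.

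For all these weightings, the worst-case optimism vanishes if and only if the vocabulary has $o(n)$ words. In that range even the training error is a consistent estimate. For $\rho C\le1$, where $C$ is the soft-margin parameter, the uniform convergence bound for the training error is also the correct bound for the ξα-estimator, up to a factor of order $\sqrt{\ln(2n/N)}$. All tasks constructed here depend on $n$. Those without rare words use long documents and a convention on duplicates given in section 2.2.

Section 2 fixes the setting and section 3 reviews earlier work. Section 4 gives the upper bound. Sections 5 and 6 contain the two constructions.

## 2 Text Classification with SVMs

### 2.1 Representation

A document is a vector $t\in\mathbb N^N$ of term frequencies. A *task* is a distribution of documents with labels $y\in\{-1,+1\}$, from which $n$ training examples are drawn independently. Let $DF_v$ be the number of training documents containing word $v$.

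**Definition 1 (Weighting)** *A weighting consists of a function $g:(0,1]\to[0,\infty)$ and a cutoff $k\ge1$. Word $v$ has weight $g_v=g(DF_v/n)$ if $DF_v\ge k$, and weight 0 otherwise. The feature vector $x$ of a training or test document is $(g_vt_v)_v$, scaled to unit length unless it is zero. The weighting is* smooth *if $g$ is positive and twice continuously differentiable on $(0,1)$, and* non-constant *if $g$ is not constant there.*

IDF is the case $g(z)=\ln(1/z)$.

### 2.2 Support Vector Machines

Write $f(x)=w\cdot x+b$ and call $yf(x)$ the margin of an example. The SVM minimizes
$$V=\tfrac12\|w\|^2+C\sum_i\xi_i,\qquad \xi_i=(1-y_if(x_i))_+ .$$
A solution and its multipliers $\alpha_i\in[0,C]$ are characterized by
$$w=\sum_i\alpha_iy_ix_i,\qquad\sum_i\alpha_iy_i=0,\tag{1}$$
together with *complementarity*: $\alpha_i=0$ if the margin exceeds 1, and $\alpha_i=C$ if it is below 1. The vector $w$ is unique. So is $b$ if some $\alpha_i$ lies in $(0,C)$, in which case the solution is called stable.

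The multipliers need not be unique. **I assume throughout that identical examples receive equal multipliers.** Averaging always achieves this. All results hold for every choice of solution that follows this convention.

### 2.3 Performance Estimators

The true error $Err$ is the probability that a new example has margin at most 0. The errors exhibited below have strictly negative margins, so the treatment of ties does not affect the lower bounds.

**Definition 2 (ξα-Estimator [Joachims, 2000])** *Fix $\rho>0$. Example $i$ is* flagged *if $\rho\alpha_i+\xi_i\ge1$. If $d=d_++d_-$ examples are flagged, $d_+$ of them among the $n_+$ positive examples, then*
$$Err_{\xi\alpha}=\frac dn,\qquad F1_{\xi\alpha}=\frac{2n_+-2d_+}{2n_+-d_++d_-}.$$

The radius $R_\Delta$ of the original definition equals 1 here. The original experiments use $k=3$, $C=1/2$ and $\rho\in\{1,2\}$.

Let $Err_{loo}$ be the leave-one-out estimate on the weighted vectors: the SVM is retrained $n$ times, but the weights are kept. The next lemma is a version of lemma 1 of [Joachims, 2000] whose hypothesis is easy to check below.

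**Lemma 1 (Leave-One-Out Errors)** *Every training error is a leave-one-out error. If in each class the multipliers smaller than $C$ sum to more than $C$, then every leave-one-out error is flagged for $\rho=2$.*

**Proof** Let $\delta$ denote changes caused by removing example $i$, so that $\delta\alpha_i=-\alpha_i$. By symmetry take $y_i=1$, and put $\Delta=-\delta f(x_i)$. Complementarity gives $\delta\alpha_j\,y_j\,\delta f(x_j)\le0$ for $j\ne i$. By (1),
$$\|\delta w\|^2=\sum_j\delta\alpha_j\,y_j\,\delta f(x_j)\le\alpha_i\Delta .$$
A training error has $\alpha_i=C$, hence $\Delta\ge0$. This proves the first claim.

Suppose $\delta f(x_j)<0$ for all $j\ne i$. Then $y_j\delta\alpha_j\ge0$ for these $j$, and every negative example with $\alpha_j<C$ loses its whole multiplier. This gives $\alpha_i=\sum_{j\ne i}y_j\delta\alpha_j>C$, which is impossible. So $\delta f(x_j)\ge0$ for some $j$, and $\Delta\le\delta w\cdot(x_j-x_i)\le\sqrt2\|\delta w\|$. It follows that $\Delta\le2\alpha_i$. An error requires $\Delta\ge1-\xi_i$. ∎

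## 3 Known Results on the Bias

### 3.1 Fixed Representations

For i.i.d. vectors, leave-one-out testing is unbiased for the error after training on $n-1$ examples [Lunts and Brailovskiy, 1967]. Bounds on it in terms of the multipliers appear in [Vapnik, 1998] and [Jaakkola and Haussler, 1999]. Joachims extends them to stable soft-margin SVMs with a threshold, and concludes that $Err_{\xi\alpha}$ with $\rho=2$ is pessimistic in expectation. That theorem is not in question here.

### 3.2 Fitted Representations

Preprocessing that ignores the labels is often considered safe before cross-validation [Hastie et al., 2009]. Its effect is studied empirically in [Hornung et al., 2015].

The closest work is [Moscovich and Rosset, 2022]. They exhibit a bias in regression for variance-based feature selection, grouping of rare categories, and rescaling. In their rare-category example the bias persists when the number of categories is proportional to $n$. They also show that no useful bound exists for arbitrary preprocessing. Section 5 uses the asymmetry behind their rare-category example: a training document helps its own words pass the cutoff. Section 6 needs a different mechanism, since its preprocessing is a prescribed smooth rescaling based on accurately estimated frequencies.

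That mechanism recovers individual counts from aggregate ones by a Hadamard transform. This idea comes from reconstruction attacks on statistical databases [Dinur and Nissim, 2003][Dwork and Yekhanin, 2008]. The new step is to make the SVM carry out the reconstruction itself, with multipliers too small to be flagged.

## 4 An Upper Bound

**Theorem 1 (Small Vocabularies)** *For every weighting, every $C,\rho>0$ and every task with $N$ words,*
$$\mathcal E(Err)-\mathcal E(Err_{\xi\alpha})\le c_0\sqrt{N/n},$$
*where $c_0$ is an absolute constant. The same holds for $Err_{loo}$.*

**Proof** Both estimates are at least the training error. Put $a=\sum_vw_vg_vt_v$ and $q=\sum_vg_v^2t_v^2$. The sign of $f$ on document $t$ is determined by the signs of $a$, $b$, $q$ and $a^2-b^2q$. These are four polynomials of bounded degree in the $2N+1$ parameters $w_v,g_v,b$. A class defined by a bounded number of such polynomials has VC-dimension $O(N)$ [Goldberg and Jerrum, 1995]. The expected largest difference between true error and training error over this class is therefore $O(\sqrt{N/n})$ [Devroye and Lugosi, 2001]. ∎

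## 5 Optimism from Rare Words

**Theorem 2 (Complete Failure on Short Documents)** *Use IDF with any fixed cutoff $k$, and fix $C,\rho>0$ and $\delta\in(0,1)$. For all large $n$ there is a task with $O(n)$ words and documents of length $O(1)$ such that, with probability at least $1-\delta$,*
$$Err_{\xi\alpha}\le\delta,\quad F1_{\xi\alpha}\ge1-\delta,\qquad\text{but}\qquad Err\ge1-\delta,\quad F1\le\delta .$$

**Proof** A negative document is the single word $a$ or the single word $a'$, each with probability $\delta/4$. All other documents are positive. They contain $a$ and one uniformly chosen word from each of $L$ groups of $\lceil n/\lambda\rceil$ rare words. Here $\lambda<1$ is a small constant and $L=\lceil\lambda^{1/2-k}\rceil$. Call a positive document *bare* if none of its rare words passes the cutoff.

Condition on labels with $n_+\ge n/3$. The rare words of a positive training document pass independently, each with probability at least $c\lambda^{k-1}$, where $c>0$ depends only on $k$. So the document is bare with probability at most $\exp(-c\lambda^{-1/2})$. A new positive document fails to be bare with probability at most $L\lambda^k\le2\sqrt\lambda$.

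Given $\delta'>0$, Markov's inequality lets us choose $\lambda$ so that the following hold with probability at least $1-\delta/2$. At most $\delta'n$ training documents are bare, and a fraction of at least $1-\delta'$ of new positive documents is bare.

With probability $1-o(1)$, also $n_+\ge n/3$, both negative documents occur at least $\delta n/8$ times, and no rare word occurs more than $\sqrt n$ times. Then $a$ and $a'$ have positive weights, that of $a$ is at most $\ln3$, and each surviving rare word has weight at least $\frac12\ln n$. Positive documents that are not bare thus have $x_a\le1/2$. Comparison with the rule $3-4x_a-4x_{a'}$ shows that the optimal value satisfies $V\le16+2C\delta'n$.

By (1) and complementarity, $\sum_i\alpha_i=\|w\|^2+C\sum_i\xi_i\le2V$. Hence $d\le(2\rho+1/C)V$. Since $F1_{\xi\alpha}\ge1-d/n_+$, both claims about the estimates follow for small $\delta'$.

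For small $\delta'$ the SVM also gives the document $a$ a negative score, since otherwise $V\ge C\delta n/8$. Every bare document has the same feature vector as $a$. So the recall is at most $\delta'$, $F1\le2\delta'$, and $Err\ge(1-\delta/2)(1-\delta')$. ∎

In this example training and test documents are visibly represented differently. One might hope that the guarantee returns once all weights are estimated accurately. The next section shows that it does not.

## 6 Optimism without Rare Words

The construction has three main kinds of documents. *Anchors* force a threshold of order $\sqrt n$. With such a threshold, a relative change of order $n^{-1/2}$ in the length of a document changes its margin by a constant. *Relays* use this effect to transfer fluctuations of the word weights into $w$. *Probes* cause these fluctuations, and are classified correctly as a result.

### 6.1 The Task

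Fix a smooth non-constant weighting and $C,\rho>0$. Let $G=\ln g$, choose $p\in(0,1)$ with $G'(p)\ne0$, and let $\sigma$ be the sign of $G'(p)$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $g,p,C,\rho$. Let $\epsilon>0$ be a sufficiently small constant. Let $T_0$ be sufficiently large, depending also on $\epsilon$ and $k$. The task has two parameters, a power of two $M\ge4$ and a probability $\mu$, subject to
$$T:=n/M\ge T_0,\qquad n^{-1/4}\le\mu\le\frac{\epsilon^2}{50\ln T}.\tag{2}$$

There are $3M+1$ words. One is a filler word. For each $v\in\{1,\dots,M\}$ there is a main word, an auxiliary word and a sensor word, with unit vectors $e_v,e'_v,e''_v$. Let $H$ be a Hadamard matrix with rows $0,\dots,M-1$, row 0 consisting of ones. The vectors $h_j=M^{-1/2}\sum_vH_{jv}e_v$ are orthonormal. The indices $j\ge2$ are called *cells*, and $\Pi$ is the projection onto the span of their $h_j$. Define
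$$W=\sqrt{\tfrac{p}{20}\min(C,1/\rho)\,n},\qquad \Phi_0=\sqrt{\epsilon T},$$
$$s_+(\theta)=\sqrt{1+\tfrac4{25}(e^{2\theta}-1)},\qquad s_-(\theta)=\sqrt{1+\tfrac1{25}(e^{2\theta}-1)},$$
$$\psi=(0.9W+1)(s_+-1)-2(0.9W-1)(s_--1),\qquad \ell=\frac{|G'(p-\mu/2)|\,\psi'(0)\sqrt M}{40\,n}.$$
Since $\psi'(0)=(1.8W+6)/25$, we have $\ell=\Theta(T^{-1/2})$ and $W/\ell=\Theta(n/\sqrt M)$.

For a number $o$ and a vector $z$ orthogonal to $h_0$ and $h_1$, write
$$[o,z]=(0.9+o/W)h_0+\kappa h_1+z,$$
with $\kappa\ge0$ chosen to give unit length. The documents are as follows.

| document | label | vector | probability |
|---|---|---|---|
| filler | $-1$ | the filler word | $1-p$ |
| anchor $(y,\pm)$ | $y$ | $[y,0]$ with $\pm\kappa$ in place of $\kappa$ | $(p-\mu)/8$ |
| probe $(j,y)$ | $y$ | $[-y,\ \frac14h_j]$ | $\mu/(2(M-2))$ |
| relay $(v,+)$ | $+1$ | $[3-\ell\Phi_0,\ \frac25e''_v+\ell(\Pi e_v+e'_v)]$ | $(p-\mu)/(4M)$ |
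| relay $(v,-)$ | $-1$ | $[0,\ \frac15e''_v]$ | $(p-\mu)/(4M)$ |

In all cases $|o|\le3$ and $\|z\|^2\le0.17$. So $\kappa$ exists and is at most $0.44$, and for anchors it is at least $0.43$. The coordinates of $\Pi e_v$ are at least $-2/M$. Hence all the vectors are non-negative.

For now, documents are *idealized*: term frequencies are real, and a word may be present with frequency zero. Lemma 5 removes this device. The term frequencies are the coordinates in the table, except that sensor coordinates are multiplied by $g(p)/g(p-\mu/2)$. The filler document contains only the filler word. Every other document contains all remaining words, except that probe $(j,y)$ omits sensor $v$ when $\sigma yH_{jv}=-1$. Each word thus occurs with probability $p$, $p-\mu/2$ or $1-p$.

### 6.2 The Weights

Let $n'$ count the training documents other than fillers, $m$ the probes, and $c_j^\pm$ the copies of probe $(j,\pm1)$. Put
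$$D_j=c_j^+-c_j^-,\qquad Z_v=\sum_{j\ge2}H_{jv}D_j .$$
Main and auxiliary words have document frequency $n'$. Sensor $v$ has document frequency $n'-m/2+\sigma Z_v/2$. Whenever all weights are positive, the feature vectors of fillers, anchors and probes are therefore exactly those in the table. In relay $(v,\pm)$ the sensor coordinate is multiplied by $e^{\theta_v}$, and the vector is then divided by $s_\pm(\theta_v)$. Here $\theta_v=\theta(Z_v)$ with
$$\theta(Z)=G\Big(\frac{n'-m/2+\sigma Z/2}{n}\Big)-G\Big(\frac{n'}n\Big)-G(p-\mu/2)+G(p).$$
Put $\Phi_v=\Phi_0+\psi(\theta_v)/\ell$. Let $\mathcal G$ be the event that each anchor occurs at least $pn/32$ times and
$$|n'-pn|\le\epsilon\sqrt{n/\mu},\qquad|m-\mu n|\le\epsilon\sqrt n,\qquad\frac1M\sum_vZ_v^4\le2\epsilon^4n^2.\tag{3}$$
On $\mathcal G$ all weights are positive, and $\sum_jD_j^2=\frac1M\sum_vZ_v^2\le2\epsilon^2n$.

**Lemma 2 (The Weights Encode the Probe Counts)** *The event $\mathcal G$ has probability $1-O(T^{-5})$. On $\mathcal G$,*
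$$W|\theta_v|=O(\epsilon+|Z_v|/\sqrt n),\qquad|\Phi_v-\Phi_0|=O(\epsilon\sqrt T+|Z_v|/\sqrt M),\tag{4}$$
$$\Phi_v=\bar\Phi+KZ_v/\sqrt M+R_v,\qquad\|R\|\le1/8,\tag{5}$$
*where $\bar\Phi$ and $K\in[19,21]$ depend on the sample only through $n'$ and $m$.*

**Proof** Both $Y=m-\mu n$ and $Y=Z_v$ satisfy $\mathcal E(e^{\nu Y})\le e^{\mu n\nu^2}$ for $|\nu|\le1$. Taking $\nu=\pm\epsilon/(2\mu\sqrt n)$ and $\nu=\pm n^{-1/2}$ gives
$$\Pr(|Y|>\epsilon\sqrt n)\le2e^{-\epsilon^2/(4\mu)}\le2T^{-12},\qquad\mathcal E(Y^8)=O(n^4).\tag{6}$$
By Cauchy–Schwarz, $\mathcal E(Z_v^4\,1[|Z_v|>\epsilon\sqrt n])=O(n^2T^{-6})$. By Markov's inequality, the last condition in (3) fails with probability $O(\epsilon^{-4}T^{-6})=O(T^{-5})$. Hoeffding's inequality handles $n'$ and the anchors.

On $\mathcal G$ we have $|Z_v|\le m\le2\mu n$. So all arguments of $G$ lie in a small neighborhood of $p$, where $G'$ has sign $\sigma$. The derivative of $z\mapsto G(z-\mu/2)-G(z)$ is $O(\mu)$ there. Hence
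$$|\theta(0)|=O(\mu|n'/n-p|+|m/n-\mu|)=O(\epsilon/\sqrt n).$$
Moreover $\theta'=O(1/n)$, $\theta''=O(1/n^2)$, $\psi(0)=0$, and $\psi',\psi''=O(W)$. This gives (4).

Taylor expansion at $Z=0$ gives (5) with $R_v=O(Z_v^2/(n\sqrt M))$ and
$$K=20\,\frac{\psi'(\theta(0))}{\psi'(0)}\,\frac{G'((n'-m/2)/n)}{G'(p-\mu/2)} .$$
By (2) and (3), $K=20+O(n^{-3/8})$ and $\|R\|=O(\epsilon^2)$. ∎

For definiteness, use this formula for $K$ whenever the first two conditions in (3) hold, and set $K=20$ otherwise.

### 6.3 The Solution of the SVM

Suppose for the moment that
$$w\cdot h_0=W,\qquad w\cdot h_1=0,\qquad b=-0.9W,\tag{7}$$
and that the filler coordinate of $w$ is zero. Let $U$ be the span of the cell directions and all $e'_v,e''_v$. Let $\mathbf w$ be the component of $w$ in $U$, with coordinates
$$\tau_j=\mathbf w\cdot h_j,\qquad\zeta_v=\mathbf w\cdot e'_v,\qquad\omega_v=\mathbf w\cdot e''_v .$$
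The margin of example $i$ is $o_i+\mathbf w\cdot z_i$, where $o_i=y_iW(x_i\cdot h_0-0.9)$ and $z_i$ is the projection of $y_ix_i$ onto $U$. The *reduced problem* is to minimize
$$\tfrac12\|\mathbf w\|^2+C\sum_{\text{probes and relays}}(1-o_i-\mathbf w\cdot z_i)_+ .$$
Its optimality conditions are complementarity and $\mathbf w=\sum_i\alpha_iz_i$.

Let $A_v$, $B_v$ and $Q_j^\pm$ be the total multipliers of the copies of relay $(v,+)$, relay $(v,-)$ and probe $(j,\pm1)$. For a vector $a$ indexed by $v$, write $\hat a_j=M^{-1/2}\sum_vH_{jv}a_v$. With $s_\pm$ evaluated at $\theta_v$, the equation $\mathbf w=\sum_i\alpha_iz_i$ reads
$$\zeta_v=\frac{\ell A_v}{s_+},\qquad\omega_v=\frac{e^{\theta_v}}5\Big(\frac{2A_v}{s_+}-\frac{B_v}{s_-}\Big),\qquad\tau_j=\hat\zeta_j+\frac{Q_j^+-Q_j^-}4 .\tag{8}$$
In particular, on $\mathcal G$ every optimal multiplier vector satisfies
$$A_v+B_v=O(\sqrt T|\zeta_v|+|\omega_v|).\tag{9}$$

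Probe $(j,y)$ has margin $-1+y\tau_j/4$. The two relays of index $v$ have scores
$$\frac{0.9W+3-\ell\Phi_0+\frac25e^{\theta_v}\omega_v+\ell(\mathbf w\cdot\Pi e_v+\zeta_v)}{s_+}-0.9W,\qquad\frac{0.9W+\frac15e^{\theta_v}\omega_v}{s_-}-0.9W .$$
So both have margin 1 exactly when
$$\omega_v=5e^{-\theta_v}\big((0.9W-1)(s_--1)-1\big),\qquad\mathbf w\cdot\Pi e_v+\zeta_v=\Phi_v.\tag{10}$$

These equations suggest an approximate solution $\mathbf w^*$. Let $\tau_j^*$ minimize
$$\tau^2-KD_j\tau+Cc_j^+(2-\tau/4)_++Cc_j^-(2+\tau/4)_+ .\tag{11}$$
Put $u_v=M^{-1/2}\sum_{j\ge2}H_{jv}\tau_j^*$ and $\zeta_v^*=\Phi_v-u_v$, and take $\omega_v^*$ from (10). Then all relays have margin 1 at $\mathbf w^*$.

If $D_j\ge1$, the function (11) decreases for $\tau<8$ and increases for $\tau>KD_j/2$. Hence $8\le\tau_j^*\le11D_j$. If in addition $c_j^-=0$, then $\tau_j^*=KD_j/2>9$. Exchanging $c_j^+$ and $c_j^-$ changes the sign of $\tau_j^*$, so $D_j=0$ gives $\tau_j^*=0$.

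Call $v$ *good* if $|Z_v|\le\epsilon\sqrt n$, $|u_v|\le11\epsilon\sqrt T$, and both of its relays occur at least $pT/16$ times. Otherwise call it *bad*. Put
$$\Lambda=\sum_{v\text{ bad}}\big(2(\zeta_v^*)^2+(\omega_v^*)^2\big).$$

**Lemma 3 (Approximate Solution)** *Each $v$ is bad with probability $O(T^{-12})$, and $\mathcal E(1_{\mathcal G}\Lambda)=O(MT^{-5})$. On $\mathcal G$ the solution $\mathbf w$ of the reduced problem satisfies*
$$\|\mathbf w-\mathbf w^*\|\le\tfrac18+\sqrt\Lambda,\qquad\|\mathbf w\|=O(\sqrt{\epsilon n}).$$

**Proof** Condition on $n'$ and on the unordered pairs $\{c_j^+,c_j^-\}$. This fixes $K$, $|D_j|$ and $|\tau_j^*|\le11|D_j|$, while the signs of the non-zero $D_j$ are independent and uniform. Since $\cosh$ increases on $[0,\infty)$, the moment generating function of $\sqrt Mu_v/11$ is at most that of $Z_v$. So (6) holds for it too. With a Chernoff bound on the relay counts, this proves the first claim.

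By (4), each term of $\Lambda$ is $O(T+Z_v^2/M+u_v^2)$ on $\mathcal G$. This bound has second moment $O(T^2)$, and Cauchy–Schwarz gives the second claim.

Now assume $\mathcal G$. We choose multipliers $\alpha_i^*\in[0,C]$ that satisfy complementarity at $\mathbf w^*$.

- For probes, optimality in (11) provides them, with $(Q_j^{*+}-Q_j^{*-})/4=2\tau_j^*-KD_j$.
- For good $v$, solve the first two equations of (8) for $A_v^*$ and $B_v^*$. By (4), $\zeta_v^*=\sqrt{\epsilon T}(1+O(\sqrt\epsilon))$ and $\omega_v^*=O(1)$. So both totals are positive and $O(\sqrt\epsilon\,T)$. Dividing them among at least $pT/16$ copies gives values below $C$.
- For bad $v$, use zero.

Consider the residual $r=\mathbf w^*-\sum_i\alpha_i^*z_i$. By (5) and the orthogonality of the rows of $H$,
$$\hat\zeta_j^*=KD_j+\hat R_j-\tau_j^* .\tag{12}$$
It follows that
$$r=-\sum_{j\ge2}\hat R_jh_j+\sum_{v\text{ bad}}\big(\zeta_v^*(\Pi e_v+e'_v)+\omega_v^*e''_v\big),$$
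so $\|r\|\le\frac18+\sqrt\Lambda$. Complementarity at both points gives $(\alpha_i-\alpha_i^*)\,z_i\cdot(\mathbf w-\mathbf w^*)\le0$. Summing over $i$ yields $\|\mathbf w-\mathbf w^*\|^2\le-r\cdot(\mathbf w-\mathbf w^*)$, and hence $\|\mathbf w-\mathbf w^*\|\le\|r\|$.

Finally, (4) gives $\|\mathbf w^*\|^2=O(\epsilon MT+\sum_jD_j^2+M)=O(\epsilon n)$, and $\Lambda\le2\|\mathbf w^*\|^2$. ∎

It remains to justify (7).

**Lemma 4 (The Anchors Fix the Threshold)** *On $\mathcal G$ the SVM solution is given by (7) and the solution of the reduced problem. No filler or anchor is flagged. All anchor multipliers are below $C$, and in each class they sum to more than $C$.*

**Proof** Take any optimal multipliers of the reduced problem. Probes have $o_i=-1$, and by (4) relays have $|o_i|=O(1+|Z_v|/\sqrt n)$. By (9), Cauchy–Schwarz and lemma 3,
$$\sum_{\text{probes and relays}}\alpha_i(1+|o_i|)=O(m+\sqrt{TM}\,\|\mathbf w\|)=O(\sqrt\epsilon\,n)\le W^2/10 .$$
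Let $P_\pm$ be the total multiplier of the anchors with label $\pm1$. The second equation of (1) and the $h_0$-component of the first are equivalent to
$$P_+-P_-=-\sum\alpha_iy_i,\qquad P_++P_-=W^2-\sum\alpha_io_i,$$
with sums over probes and relays. Thus $P_\pm\in[0.45W^2,0.55W^2]$.

Probes and relays contribute at most $0.1W^2$ in absolute value to the $h_1$-component. This is less than $0.43P_+$. So we can cancel it by dividing $P_+$ suitably between the two positive anchors and $P_-$ equally between the two negative ones. However the totals are divided, each copy receives at most $0.55W^2\cdot32/(pn)<\min(C,1/\rho)$.

Anchors have margin 1. Fillers have margin $0.9W>1$ and receive multiplier 0. All optimality conditions now hold, and the solution is stable, so $w$ and $b$ are unique. Any other multiplier vector of the SVM restricts to one of the reduced problem, so it obeys the same bounds. ∎

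### 6.4 The Bias

**Lemma 5 (Number of Flagged Examples)** *Under (2) there is a task with integer term frequencies, and with the words and occurrence probabilities of section 6.1, such that*
$$\mathcal E(Err)\ge\frac\mu2-O(T^{-2}),\qquad\mathcal E(Err_{\xi\alpha})\le\frac1n\sum_{j\ge2}\mathcal E(q_j)+O(T^{-2}).$$
*Here one may take $q_j=2c_j^+c_j^-$. If $\rho C\le1$, one may instead take $q_j=\min(c_j^+,c_j^-)+c_j^+1[D_j=0]$. For $\rho=2$ the second bound also holds for $Err_{loo}$.*

**Proof** Samples outside $\mathcal G$ contribute $O(T^{-5})$, so assume $\mathcal G$. Start with idealized documents. The margins of the two probes of a cell sum to $-2$. At least one is misclassified, so $Err\ge\mu/2$.

Call cell $j$ *disturbed* if $|\tau_j-\tau_j^*|$ or $|\hat\zeta_j-\hat\zeta_j^*|$ exceeds $1/4$. Call index $v$ disturbed if it is bad, or if $|\zeta_v-\zeta_v^*|$ or $|\omega_v-\omega_v^*|$ exceeds $1/4$. If any of these deviations exceeds $1/4$, lemma 3 gives $\sqrt\Lambda>1/8$ and $\|\mathbf w-\mathbf w^*\|^2\le4\Lambda$. So the number of such deviations is $O(\Lambda)$, and the expected number of disturbed cells and indices is $O(MT^{-5})$.

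The squared numbers of copies of all probes and relays have expected sum $O(MT^2)$. By Cauchy–Schwarz, the expected number of training examples belonging to disturbed cells or indices is $O(nT^{-2})$. Count them all as flagged.

For undisturbed $v$, (9) gives $A_v+B_v=O(\sqrt\epsilon\,T)$. Each copy has a multiplier below $\min(C,1/\rho)$. Its slack is therefore zero and it is not flagged.

Consider an undisturbed cell with $D_j\ge1$. If $\tau_j^*\ge9$, then $\tau_j>8$. The positive probes then have margin above 1 and are not flagged. This covers the case $c_j^-=0$. If $\tau_j^*<9$, then (8) and (12) give
$$\frac{Q_j^+-Q_j^-}4=\tau_j-\hat\zeta_j\le2\tau_j^*-KD_j+\frac18+\frac12<0 .$$
Hence $Q_j^+<Q_j^-\le Cc_j^-<Cc_j^+$. The positive probes have $\alpha_i<C$ and $\xi_i=0$, so they are not flagged if $\rho C\le1$. The case $D_j\le-1$ is symmetric. Since $c_j^++c_j^-\le2c_j^+c_j^-$ when both counts are positive, either choice of $q_j$ bounds the number of flagged examples in an undisturbed cell.

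To obtain ordinary documents, replace the frequency $t_v$ of each word present by $\lfloor Lt_v\rfloor+1$. Document frequencies do not change, and on $\mathcal G$ the feature vectors converge to the idealized ones as $L\to\infty$. For a fixed sample the solutions remain bounded, since $\|w\|\le Cn$ and $|b|\le\|w\|+1$. Every limit point of solutions is a solution of the idealized problem, with equal multipliers on identical examples.

The properties used above are strict inequalities that hold for every such solution. Specified examples have $\rho\alpha_i+\xi_i<1$, each cell has a probe with negative margin, and the anchors satisfy the last sentence of lemma 4. They therefore persist for large $L$. There are finitely many samples, so one $L$ serves for all. Lemma 1 gives the claim for $Err_{loo}$. ∎

The main results follow by choosing $M$ and $\mu$. In both, $\lambda=\mu n/(M-2)$ denotes the expected number of probes in a cell.

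**Theorem 3 (No Fixed $\rho$ Restores the Guarantee)** *Fix a smooth non-constant weighting, $C,\rho>0$ and $\delta\in(0,1)$. There is $c>0$ such that for all large $n$ some task with at most $\delta n$ words satisfies*
$$\mathcal E(Err)\ge c,\qquad\mathcal E(Err_{\xi\alpha})\le\delta\,\mathcal E(Err).$$
*Every word occurs in a document with probability between $c$ and $1-c$. The same statement holds for $Err_{loo}$.*

**Proof** For a large constant $T_1$, choose $M$ with $T_1\le T<2T_1$ and put $\mu=\delta/(4T)$. For large $n$, (2) holds, $3M+1\le\delta n$, and $\lambda\le\delta/2$. Since $\mathcal E(2c_j^+c_j^-)\le\lambda^2/2$, lemma 5 gives
$$\mathcal E(Err_{\xi\alpha})\le\delta\mu/4+O(T^{-2}),\qquad\mathcal E(Err)\ge\mu/2-O(T^{-2}).$$
For large $T_1$ the remainders are negligible compared with $\delta\mu$. For $Err_{loo}$, use $\rho=2$. ∎

For IDF one can take $p=1/2$. The feature vector of a probe is essentially independent of the sample. Its presence reaches the classifier through the weights in *other* documents.

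**Theorem 4 (Dependence on the Vocabulary Size)** *Fix a smooth non-constant weighting and $C,\rho>0$ with $\rho C\le1$. There is $c>0$ such that for all large $n$ and all $13\le N\le n$ some task with at most $N$ words satisfies*
$$\mathcal E(Err)-\mathcal E(Err_{\xi\alpha})\ge c\sqrt{\frac{N}{n\ln(2n/N)}} .$$
*Every word occurs in a document with probability between $c$ and $1-c$. For $C\le1/2$ the same statement holds for $Err_{loo}$.*

**Proof** Let $M$ be the largest power of two with $3M+1\le N$ and $M\le n/T_0$. Put $\mu=\epsilon^2/(50\ln T)$. Then (2) holds for large $n$, $M$ is within a constant factor of $N$, and $\lambda\ge32$ if $T_0$ is large. With $c_j=c_j^++c_j^-$, the second choice in lemma 5 is
$$q_j=\tfrac12c_j-\tfrac12\big(|D_j|-c_j1[D_j=0]\big).$$
Given $c_j$, the variable $D_j$ is a sum of $c_j$ independent signs. If $c_j$ is even, the bracket has mean zero, because $|D_j|$ has mean $c_j\binom{c_j}{c_j/2}2^{-c_j}$. If $c_j$ is odd, its mean is at least $\sqrt{c_j/2}$.

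The count $c_j$ is odd with probability $(1-(1-2\lambda/n)^n)/2\ge0.49$. It is below $\lambda/2$ with probability at most $e^{-\lambda/8}<0.02$. Therefore $\mathcal E(q_j)\le\lambda/2-\sqrt\lambda/10$. Summing over the $M-2\ge M/2$ cells gives
$$\mathcal E(Err)-\mathcal E(Err_{\xi\alpha})\ge\frac1{10}\sqrt{\frac{\mu}{2T}}-O(T^{-2}).$$
The first term dominates for $T\ge T_0$ and has the claimed order. For $Err_{loo}$, use $\rho=2$. ∎

Even with 13 words, the optimism can thus be of order $(n\ln n)^{-1/2}$, although one document changes each weight by only $O(1/n)$ on a typical sample.

## 7 Summary and Conclusions

The guarantee for the ξα-estimator cannot be extended to word weights fitted on the training sample. For every smooth non-constant weighting and all fixed $C$ and $\rho$, theorems 1 and 3 show that the worst-case optimism vanishes exactly when $N=o(n)$. For $\rho C\le1$, theorem 4 shows that the estimator improves on the worst-case bound for the training error by at most a factor of order $\sqrt{\ln(2n/N)}$. Exact leave-one-out testing on the weighted vectors does not remove the failure.

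There is a simple remedy. If the vocabulary and the weights come from separate, possibly unlabeled documents, the training vectors are i.i.d. given those documents, and the analysis of [Joachims, 2000] applies.

The tasks constructed here are worst cases, and they do not contradict the pessimism observed on real collections. It remains open whether the logarithm in theorem 4 is necessary, what the rate is for $\rho C>1$, and whether theorem 3 holds for documents without repeated words.

## References

[Devroye and Lugosi, 2001] Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.* Springer.

[Dinur and Nissim, 2003] Dinur, I. and Nissim, K. (2003). Revealing information while preserving privacy. In *Proceedings of PODS*.

[Dwork and Yekhanin, 2008] Dwork, C. and Yekhanin, S. (2008). New efficient attacks on statistical disclosure control mechanisms. In *Proceedings of CRYPTO*.

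[Goldberg and Jerrum, 1995] Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148.

[Hastie et al., 2009] Hastie, T., Tibshirani, R., and Friedman, J. (2009). *The Elements of Statistical Learning.* Springer, 2nd edition.

[Hornung et al., 2015] Hornung, R., Bernau, C., Truntzer, C., Wilson, R., Stadler, T., and Boulesteix, A.-L. (2015). A measure of the impact of CV incompleteness on prediction error estimation with application to PCA and normalization. *BMC Medical Research Methodology*, 15:95.

[Jaakkola and Haussler, 1999] Jaakkola, T. and Haussler, D. (1999). Probabilistic kernel regression models. In *Conference on AI and Statistics*.

[Joachims, 2000] Joachims, T. (2000). Estimating the generalization performance of a SVM efficiently. Universität Dortmund. Shorter version in *Proceedings of ICML*. Numbering refers to the long version.

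[Lunts and Brailovskiy, 1967] Lunts, A. and Brailovskiy, V. (1967). Evaluation of attributes obtained in statistical decision rules. *Engineering Cybernetics*, 3:98–109.

[Moscovich and Rosset, 2022] Moscovich, A. and Rosset, S. (2022). On the cross-validation bias due to unsupervised preprocessing. *Journal of the Royal Statistical Society Series B*, 84(4). arXiv:1901.08974.

[Vapnik, 1998] Vapnik, V. (1998). *Statistical Learning Theory.* Wiley.
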